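\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\usepackage[parfill]{parskip}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Dmix}{\mathcal{D}_{\rm mix}}
\newcommand{\Lcov}{L_{\rm cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\NN}{NN}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof that a Curriculum Learns\\ Parity Targets with Mixed Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Abbe, Cornacchia and Lotfi showed that a two-layer ReLU network learns parities of fixed degree on a mixture of sparse and dense inputs in a nearly linear number of SGD steps, provided that the sparse inputs come first. We give a short proof of this theorem. It has two lemmas, one for each layer, and its only external ingredients are the Hoeffding and Chernoff bounds. These are applied to the stream of samples, after which the analysis of training is deterministic: no martingale, stopping time or convergence theorem for SGD is needed. The proof bounds the training loss and the test loss of the last iterate, for every batch size and with a constant gradient range.
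\end{abstract}

\section{Introduction}
The order in which examples are shown to a learner can change how fast it learns. In machine learning, showing the easy examples first is known as \emph{Curriculum Learning} \cite{BLCW09}.

Abbe, Cornacchia and Lotfi \cite{ACL23} exhibited a setting where the gain can be proved. The target is a parity of $k$ out of $d$ bits. Most inputs are uniform, and a small fraction are \emph{sparse}, with few negative bits. Their main theorem \cite[Theorem 3]{ACL23} says that $\tilde O(d)$ steps suffice if the first layer is trained on the sparse samples and the second layer on all samples. A separate lower bound for training without curriculum, which we do not revisit, turns this into a separation.

The original proof of the main theorem has eight lemmas. It splits the dynamics of the first layer into a drift and a martingale, follows the weights up to and beyond a family of stopping times, derives a tail bound for the learned features, and then imports a convergence theorem for SGD.

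This paper gives a shorter route. In each phase we identify statistics of the batches that do not depend on the weights being trained. We ask only that their sums over intervals of time be close to their means. On this event, both phases can be analyzed by hand.

\subsection{Related Literature}
Biased inputs were used to learn parities by gradient methods in \cite{MKAS21,CM23}, with a single large step on the first layer. The multi-step analysis of \cite{ACL23} adapts the drift and martingale method of \cite{BGJ21,ABM23}. Later works obtain related guarantees for other algorithms: \cite{CMM25} learns juntas with one large-batch step on the first layer, and \cite{MAC26} learns noisy parities with the square loss and $\ell_1$ regularization. We know of no other proof of the theorem of \cite{ACL23}.

Our ingredients have the following sources. From \cite{ACL23} we keep the computation of the first-layer gradient and the representation of the parity by $k+1$ ReLU units, which follows \cite{BEG22}; both are rederived below. Looking at the last visit to a barrier is the classical way to handle a reflected walk (cf.\ \cite{Lin52}), and a version of it appears in \cite[Lemma 5]{ACL23}. Deterministic arguments based on interval sums of the noise are standard in stochastic approximation \cite{KC78,KH96}. For the second layer we use the regret computation of online gradient descent \cite{Zin03}. Taking an earlier iterate as the comparator in that computation is an idea of \cite{Zha04,SZ13}, developed further in \cite{HLPR19,JNN19}. Those works aim at sharp rates. We only need a vanishing error, and a single comparison with the best iterate provides it.

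\section{Setting and Informal Contributions}
Let $S\subseteq[d]$ have size $k$. The label of $x\in\{\pm1\}^d$ is $y=y(x)=\prod_{j\in S}x_j$. For $\mu\in(0,1)$, let $\cD_\mu$ be the law of $d$ independent signs of mean $\mu$, and let $\cD_u$ be the uniform law. The dataset $X$ consists of $m$ independent labeled samples from
\[
\Dmix=\rho\,\cD_\mu+(1-\rho)\,\cD_u .
\]
An input is \emph{sparse} if it has fewer than $(\frac12-\frac\mu4)d$ negative bits, and \emph{dense} otherwise. We write $X_1$ for the sparse part of $X$. The network has parameters $\theta=(a,w,b)$ and computes
\[
\NN(x;\theta)=\sum_{i=1}^N a_i\,(\ip{w_i}{x}+b_i)_+ .
\]

\paragraph{Informal Description of the Result.}
As in \cite{ACL23}, the degree, the width and the accuracy are fixed while $d$ grows.

\begin{theorem}[Corollary~\ref{cor:main}, Informal]
Suppose that $\rho=O(\sqrt{\log d/d})$ and that $\rho$ is not exponentially small. Train a two-layer ReLU network of size $O(d)$ by layer-wise curriculum-SGD, with bounded learning rates and any batch size, with or without gradient noise. After $\tilde O(d)$ steps, with high probability, its training loss and its test error are at most $\epsilon$.
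\end{theorem}

\section{Positive Result for Curriculum Training}
\paragraph{The Algorithm.}
Let $[\cdot]_A$ denote coordinatewise clipping to $[-A,A]$.

\begin{definition}[Noisy-SGD]
A step on a block $v$ of parameters, with loss $L$, learning rate $\gamma$ and a batch $\mathcal B$ of $B$ samples, is
\[
v\leftarrow v-\gamma\Big(\frac1B\sum_{x\in\mathcal B}[\nabla_vL(\theta,x)]_A+Z\Big),
\]
where $Z$ has fresh independent coordinates, uniform on $[-\tau,\tau]$.
\end{definition}
Any subgradient may be used at a kink. Plain SGD is the case $\tau=0$, $A=\infty$. The curriculum takes $T_1$ steps on $w$ with sparse batches, keeping the weights in $[-\Delta,\Delta]$, and then $T_2$ steps on $a$ with batches from $X$. No sample is drawn twice. Algorithm~\ref{alg} in the appendix gives the details.

\paragraph{The Covariance Loss.}
Both phases use a hinge loss that is reweighted according to the class.

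\begin{definition}[Covariance Loss]
For $z\in[-1,1]$, let $L^{z}(\theta,x)=(1-yz)\,(1-y\NN(x;\theta))_+$. We set $\Lcov=L^{\bar y}$, where $\bar y$ is the mean label of $X$.
\end{definition}
The first phase takes $z=\bar y_1$, the mean label of a preliminary batch of $B_1$ sparse samples.

\paragraph{Main Theorem.}
We state the result for a range of schedules, and then specialize to that of \cite{ACL23}. Let $L_\mu=\mu^{k-1}-\mu^{k+1}$.

\begin{theorem}[Main Positive Result]\label{thm:main}
Fix $k\ge1$, $N\ge k+1$, $\mu\in(0,1)$ and $\Delta,C^*>0$. Run Algorithm~\ref{alg} with $B\ge1$, $A\ge4\Delta N+2$, $0<\kappa\le 1/(N(2\Delta d+2))$ and $\tau=O(\kappa)$. Assume that
\begin{gather}
d\exp(-\mu^2d/8)\le\rho=O\big(\sqrt{\log d/d}\big),\qquad B_1=\Omega(d\log^3d),\qquad m\ge 2(B_1+BT_1)/\rho,\label{eq:data}\\
T_1=\Theta(d\log^3d),\qquad \Delta/L_\mu\le\kappa\gamma_1T_1=O(1),\qquad T_2=\Theta(d/\log d),\qquad\gamma_2T_2=\Theta(1).\label{eq:schedule}
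\end{gather}
Then for $d$ large, with probability at least $1-d^{-C^*}$, the algorithm does not run out of samples and its last iterate $\theta$ satisfies
\[
\max\Big\{\frac1m\sum_{x\in X}\Lcov(\theta,x),\ \E_{x\sim\Dmix}\Lcov(\theta,x)\Big\}\le\frac{2k}{\Delta^2\gamma_2T_2}+O\big((\log d)^{-1/4}\big).
\]
\end{theorem}

\begin{corollary}[Theorem 3 and Corollary 1 of \cite{ACL23}]\label{cor:main}
Fix also $\epsilon,C_1>0$ and $C\ge50\Delta^2/L_\mu^2$. Let $\tau\le\kappa$ and $K=C_1+2\Delta k+\tau$. In place of \eqref{eq:schedule}, take
\[
T_1=\Big\lceil\frac{CdL_\mu^2\kappa^2\log^3d}{4\Delta^2(4\kappa+\tau)^2}\Big\rceil,\qquad
\gamma_1=\frac{2\Delta}{\kappa L_\mu d\log^3d},\qquad
T_2=\Big\lceil\frac{64K^2N^2d}{\epsilon^2\Delta^2\log d}\Big\rceil,
\]
and either
\[
\text{(a)}\quad\gamma_2=\frac{\epsilon\log d}{2K^2dN\Delta}\ \text{ with }\Delta\le16,\qquad\text{or}\qquad
\text{(b)}\quad\gamma_2=\frac{\epsilon\log d}{4K^2dN}\ \text{ with any }\Delta .
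\]
Then for $d$ large, with probability at least $1-d^{-C^*}$, the last iterate has training loss at most $\epsilon$ and classification error at most $\epsilon$ under $\Dmix$.
\end{corollary}

\begin{proof}
We have $\kappa\gamma_1T_1\ge CL_\mu/(50\Delta)\ge\Delta/L_\mu$, and the rest of \eqref{eq:schedule} is clear. Apply Theorem~\ref{thm:main} with $C^*+1$. Its main term is at most $\epsilon k\Delta/(16N)$ in case (a) and $\epsilon k/(8N)$ in case (b). Both are at most $\epsilon k/N<\epsilon$. Finally, a misclassified input has loss at least $1-|\bar y|$, and by Hoeffding's inequality $\bar y=o(1)$ except with probability $d^{-C^*-1}$.
\end{proof}

The probability claimed in \cite{ACL23} is $1-6Nd^{-C^*}$ for some $C^*>0$. In that form the corollary holds for all $d$, since $C^*$ can be decreased until the bound is vacuous for the finitely many small $d$. The learning rates are bounded when $\kappa=\Theta(1/d)$.

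\begin{remark}\label{rem:statement}
The statement printed in \cite{ACL23} needs three adjustments, and Appendix~\ref{app:comments} shows that it fails without them. First, $m$ must be large enough to supply unused samples, which is a standing assumption there. Second, $\rho$ needs an exponentially small lower bound, which the proof there uses implicitly. Third, the printed rate (a) cannot work for arbitrarily large constants $\Delta$. Rate (b), which is the one prescribed by the SGD theorem quoted there, works for all $\Delta$.
\end{remark}

\begin{remark}
The theorem of \cite{ACL23} concerns the training loss of the last iterate, whereas the SGD theorem quoted in its proof bounds the expected loss averaged over time. The argument below treats the last iterate directly.
\end{remark}

\paragraph{Proof Outline.}
In the first phase each weight is a clipped random walk whose increments do not depend on its position. One bound on interval sums shows that it ends near $\Delta$ on $S$ and near $0$ off $S$. We then only need the \emph{mean} error of the features, which is controlled by an $\ell_2$ norm on dense inputs and by an $\ell_1$ norm on the rare sparse ones. Up to this error, the loss of a batch in the second phase depends only on a histogram with $k+1$ bins. This gives a regret inequality that holds along each trajectory, so the comparator may be chosen in hindsight. Comparing with an exact representation of the parity shows that the best iterate is good. Comparing with the best iterate shows that the last one is close to it. The full proof is in Appendix~\ref{app:proof}.

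\section{Conclusion}
The guarantee of \cite{ACL23} for curriculum training follows from concentration of the sample stream and two short deterministic arguments. The proof relies on the layer-wise schedule, and on an initialization that keeps every unit active during the first phase. It would be interesting to know whether joint training of the two layers admits a similarly direct analysis.

\newpage
\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\begin{algorithm}[H]
\caption{Layer-wise curriculum-SGD \cite{ACL23}. All draws are uniform among unused samples.}\label{alg}
\begin{algorithmic}[1]
\State Set $w_i=0$, $a_i=\kappa$ and $b_i=\Delta d+1$ for $i\in[N]$.
\State Draw $B_1$ samples from $X_1$ and let $\bar y_1$ be their mean label.
\State Repeat $T_1$ times: draw $B$ samples from $X_1$, take a noisy-SGD step on $w$ with loss $L^{\bar y_1}$ and rate $\gamma_1$, and replace $w$ by $[w]_\Delta$.
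\State Set $a_i=0$ and $b_i=\Delta(2i-k)$ for $i\in[N]$.
\State Repeat $T_2$ times: draw $B$ samples from $X$, and take a noisy-SGD step on $a$ with loss $\Lcov$ and rate $\gamma_2$.
\end{algorithmic}
\end{algorithm}

Throughout, $d$ is large, $\eta=(\log d)^{-1/2}$, and $\|\cdot\|$ is the Euclidean norm. Implicit constants depend only on $k,N,\mu,\Delta,C^*$ and the constants in the hypotheses. ``W.h.p.'' means with failure probability $O(d^{-C^*-1})$, and is invoked a bounded number of times.

We use the Hoeffding and Chernoff bounds (see \cite[Theorems 1, 2 and 4]{Hoe63}). Let $\Sigma$ be a sum of $n$ variables in $[0,R]$ that are independent, or are sampled uniformly without replacement from a finite list. For $t>0$ and $M\ge\E\Sigma$,
\begin{align}
\pr\big(\pm(\Sigma-\E\Sigma)\ge t\big)&\le\exp\big(-2t^2/(nR^2)\big),\tag{H}\label{H}\\
\pr\big(|\Sigma-\E\Sigma|\ge M/3\big)&\le2\exp\big(-M/(27R)\big).\tag{C}\label{C}
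\end{align}

\paragraph{Counting the Sparse Samples.}
By \eqref{H}, an input from $\cD_\mu$ is dense with probability at most $\exp(-\mu^2d/8)\le\rho/d$, and the same bound holds for an input from $\cD_u$ being sparse. So the restrictions of $\Dmix$ to sparse and to dense inputs differ from $\rho\cD_\mu$ and $(1-\rho)\cD_u$ by at most $2\rho/d$ in $\ell_1$ norm. Hence a sample is sparse with probability $\rho(1+O(1/d))$. Moreover, given that it is sparse (resp.\ dense), its law is within $O(1/d)$ of $\cD_\mu$ (resp.\ $\cD_u$) in total variation. Since $\rho m\ge d$, \eqref{C} gives w.h.p.
\begin{equation}\label{eq:count}
\rho m/2\le|X_1|\le2\rho m .
\end{equation}
The first phase then has enough samples, and it leaves at least $(1-2\rho)m\ge BT_2$ unused.

\subsection{First Layer Training}
Let $w^*=\Delta\mathbf 1_S$. For the weights $w$ at the end of the first phase, define the error
\[
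e(x)=\sum_{i=1}^N|\ip{w_i-w^*}{x}| .
\]

\begin{lemma}\label{lem:first}
W.h.p., $\max_xe(x)\le\sqrt d$, and the mean of $e$ is $O(\eta)$ both over $X$ and under $\Dmix$.
\end{lemma}

\begin{proof}
Condition on which samples are sparse, subject to \eqref{eq:count}, and on the indices drawn in the first phase. The inputs remain independent, with the conditional laws described above.

Since $|w_{ij}|\le\Delta$, all preactivations lie in $[1,2\Delta d+1]$, so $0<\NN<1$. The derivative of the loss in $w_{ij}$ is therefore $-\kappa(y-\bar y_1)x_j$, which is too small to be clipped. Writing $\mathcal B_t$ for batch $t$, we get
\[
w_{ij}^{t+1}=\big[w_{ij}^t+\kappa\gamma_1\xi_{ij}^t\big]_\Delta,\qquad
\xi_{ij}^t=\frac1B\sum_{x\in\mathcal B_t}(y-\bar y_1)x_j-\frac{Z_{ij}^t}{\kappa}.
\]
Let $\lambda_j=\E_{\cD_\mu}[(y-\mu^k)x_j]$, which equals $L_\mu$ for $j\in S$ and $0$ otherwise. By \eqref{H}, w.h.p.\ $|\bar y_1-\mu^k|=O(1/(\sqrt d\log d))$. Replacing $\bar y_1$ by $\mu^k$ changes each $\xi_{ij}^t$ by at most this amount. The modified variables are bounded, independent over $t$, and have mean $\lambda_j+O(1/d)$. By \eqref{H} and a union bound, w.h.p.\ all their $O(dT_1^2)$ interval sums are within $O(\sqrt{T_1\log d})$ of their means. As $\kappa\gamma_1=O(1/T_1)$, there is $\delta=O(1/(\sqrt d\log d))$ such that w.h.p.
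\[
\Big|\kappa\gamma_1\sum_{r=s}^{t-1}(\xi_{ij}^r-\lambda_j)\Big|\le\delta\qquad\text{for all $i,j$ and $0\le s\le t\le T_1$.}
\]
If $j\notin S$, the unclipped walk stays in $[-\delta,\delta]$, so clipping never acts and $|w_{ij}^{T_1}|\le\delta$. If $j\in S$, let $s\le T_1$ be the last time at which $w_{ij}^s=\Delta$, or $s=0$ if there is none. After time $s$, clipping can only raise the weight, so
\[
\Delta\ge w_{ij}^{T_1}\ge w_{ij}^s+\kappa\gamma_1L_\mu(T_1-s)-\delta\ge\Delta-\delta ,
\]
where the case $s=0$ uses \eqref{eq:schedule}. Thus $\|w_i-w^*\|_\infty\le\delta$ for all $i$, and
\[
\max_xe(x)\le Nd\delta=O\Big(\frac{\sqrt d}{\log d}\Big),\qquad
\E_{\cD_u}e\le\sum_i\|w_i-w^*\|\le N\sqrt d\,\delta=O\Big(\frac1{\log d}\Big).
\]
Since $\rho Nd\delta=O(\eta)$, the mean of $e$ under $\Dmix$ is $O(\eta)$, and so is the contribution of $X_1$ to its mean over $X$. The dense samples are independent of $w$, and given $w$ each has $\E e\le\E_{\cD_u}e+O(d^{-1/2})\le\eta$. Their contribution is w.h.p.\ $O(\eta)$, by \eqref{C} with $M=m\eta$ and $R=\sqrt d$.
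\end{proof}

\subsection{Second Layer Training}
Condition on the dataset and the first phase, subject to \eqref{eq:count} and the conclusion of Lemma~\ref{lem:first}. Write $\gamma=\gamma_2$ and $T=T_2$, and let $a^0=0,a^1,\dots,a^T$ be the iterates of the second phase.

\paragraph{Ideal Features.}
Let the \emph{level} $h(x)\in\{0,\dots,k\}$ be the number of negative bits of $x$ in $S$, so that $y=(-1)^{h(x)}$. If every $w_i$ were equal to $w^*$, the hidden units and the loss at level $h$ would be
\[
\psi_i(h)=2\Delta(i-h)_+,\qquad \ell_h(a)=\big(1-(-1)^h\bar y\big)\big(1-(-1)^h\ip{a}{\psi(h)}\big)_+ .
\]
The map $\ell=(\ell_0,\dots,\ell_k)$ is $O(1)$-Lipschitz. The true vector of hidden units is within $e(x)$ of $\psi(h(x))$, so
\begin{equation}\label{eq:ideal}
|\Lcov((a,w,b),x)-\ell_{h(x)}(a)|\le2\|a\|\,e(x).
\end{equation}
Let $p$ be the distribution of the level among the samples left unused by the first phase, and let $F(a)=\ip{p}{\ell(a)}$.

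Set $f(h)=(-1)^h$ for $0\le h\le k$ and $f(h)=0$ for $h>k$, and define
\[
a_i^*=\frac{f(i-1)-2f(i)+f(i+1)}{2\Delta},\qquad i\in[N].
\]
Then $\ip{a^*}{\psi(h)}=f(h)$, because both sides vanish for $h>k$ and have the same second differences. The nonzero values of $2\Delta|a_i^*|$ are $4$ (taken $k-1$ times), $3$ and $1$. Hence $F(a^*)=0$ and $\|a^*\|^2\le4k/\Delta^2$.

\begin{lemma}\label{lem:second}
W.h.p., all iterates have norm $O(1)$, and for all $0\le s<T$ and $u\in\{a^*,a^0,\dots,a^T\}$,
\begin{equation}\label{eq:regret}
\|a^T-u\|^2+2\gamma\sum_{t=s}^{T-1}\big(F(a^t)-F(u)\big)\le\|a^s-u\|^2+O(\eta).
\end{equation}
\end{lemma}

\begin{proof}
Let $p_t$ be the distribution of the level in batch $t$, and let $e_t$ be the mean of $e$ over that batch. Put $D_s=\gamma\sum_{t=s}^{T-1}(p_t-p)$. The batches are drawn without replacement from a list on which $e$ has mean $O(\eta)$. Apply \eqref{C} to $e$ with $M=\Theta(BT\eta)$ and $R=\sqrt d$, and \eqref{H} with deviation $BT\eta$ to the count of each level in each suffix of the batches. W.h.p.,
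\begin{equation}\label{eq:event}
\gamma\sum_{t<T}e_t=O(\eta),\qquad\max_s\|D_s\|=O(\eta).
\end{equation}
The rest is deterministic. The clipped gradient $g$ of a sample $x$ at $a^t$ has norm $O(1+e(x))$, so $\|a^{t+1}-a^t\|=O(\gamma(1+e_t))$. By \eqref{eq:event}, the whole trajectory has length $O(1)$. Next,
\[
\ip{g}{u-a^t}\le\ell_{h(x)}(u)-\ell_{h(x)}(a^t)+O(e(x)).
\]
Indeed, if $e(x)\le1$, the coordinates of the gradient have size at most $2(2\Delta N+1)\le A$, so nothing is clipped and the claim follows from convexity and \eqref{eq:ideal}. If $e(x)>1$, every term is $O(e(x))$.

Now expand $\|a^{t+1}-u\|^2$ and average the last display over the batch. The noise contributes $O(\gamma\tau)$, and the squared step is $O(\gamma^2\sqrt d\,(1+e_t))$. Since $\tau\le\eta$ and $\gamma\sqrt d\le\eta$, we obtain
\[
\|a^{t+1}-u\|^2-\|a^t-u\|^2\le2\gamma\ip{p_t}{q_t}+O\big(\gamma(e_t+\eta)\big),\qquad q_t:=\ell(u)-\ell(a^t).
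\]
Sum this over $s\le t<T$. The errors add up to $O(\eta)$. As $\ip{p}{q_t}=F(u)-F(a^t)$, it remains to replace $p_t$ by $p$. Summation by parts gives
\[
\gamma\sum_{t=s}^{T-1}\ip{p_t-p}{q_t}=\ip{D_s}{q_s}+\sum_{t=s+1}^{T-1}\ip{D_t}{q_t-q_{t-1}}=O(\eta),
\]
by \eqref{eq:event}, because $\ell$ is Lipschitz and the trajectory has length $O(1)$.
\end{proof}

\paragraph{The Last Iterate.}
Let $a^s$ minimize $F$ among $a^0,\dots,a^{T-1}$. Applying \eqref{eq:regret} from time $0$ with $u=a^*$ gives $F(a^s)\le\|a^*\|^2/(2\gamma T)+O(\eta)$. Applying it from time $s$ with $u=a^s$, when every term of the sum is nonnegative, gives $\|a^T-a^s\|^2=O(\eta)$. Since $F$ is Lipschitz,
\[
F(a^T)\le\frac{2k}{\Delta^2\gamma T}+O(\sqrt\eta).
\]
The first phase used at most $2\rho m$ samples, so the distribution of the level over $X$ is within $O(\rho)$ of $p$. By \eqref{H}, applied before any conditioning, it is also w.h.p.\ within $O(\eta)$ of the distribution of the level under $\Dmix$. By \eqref{eq:ideal} and Lemma~\ref{lem:first}, the training loss and the test loss both equal $F(a^T)+O(\eta)$. This proves Theorem~\ref{thm:main}. \qed

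\section{Further Comments on the Statement}\label{app:comments}
This appendix justifies Remark~\ref{rem:statement} and is not used in the proof. The pseudo-code of \cite{ACL23} differs from the accompanying text and proof in the sign of $\mu/4$ in the threshold, the offset of the biases, and the range of the second loop. Algorithm~\ref{alg} follows the text and the proof. The preliminary batch also comes from that proof, where its size satisfies \eqref{eq:data}.

\paragraph{Number of Samples.}
The printed condition $m\ge4C^*\log(3d)\,dB/\rho$ only guarantees order $Bd\log d$ sparse samples, while the first phase consumes $\Theta(Bd\log^3d)$. Our condition on $m$ is that of \cite[Lemma 1]{ACL23}, applied to the number of samples consumed.

\paragraph{Very Small $\rho$.}
The original proof sorts all samples correctly by a union bound. With Hoeffding's inequality this requires $m\exp(-\mu^2d/8)<1$, which implies our lower bound on $\rho$ because $m\ge d/\rho$.

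Some lower bound is necessary. Let $k=2$, and choose the exponentially small $\rho$ for which a sparse sample is equally likely to come from either component. A uniform input conditioned to be sparse has a fraction $\frac12-\frac\mu4-o(1)$ of negative bits, with probability $1-o(1)$. So on any three coordinates, the law of a sparse sample tends to $\frac12\cD_\mu+\frac12\cD_{\mu/2}$. For $j\notin S$, the covariance of $y$ and $x_j$ then tends to $3\mu^3/32>0$. By the last-visit argument of Lemma~\ref{lem:first}, all weights off $S$ end above a positive constant.

By the central limit theorem, for a fraction $1-o(1)$ of the settings of the bits off $S$, the bits in $S$ cannot change the sign of any preactivation. The network is then affine in those two bits, so $y\NN\le0$ for one of their four values. Thus every choice of $a$ has $y\NN\le0$ with probability at least $\frac14-o(1)$ under $\cD_u$. Empirical frequencies of halfspaces in $\mathbb R^N$ converge uniformly, at a distribution-free rate \cite{VC71}, so the same holds on the dense samples. The training loss is therefore at least $\frac14-o(1)$ with probability $1-o(1)$.

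\paragraph{Large $\Delta$.}
With the printed rate (a), $\gamma_2T_2=32N/(\epsilon\Delta^3)+o(1)$. Each hidden unit is at most $2\Delta N$ plus the contribution of the weights off $S$. This contribution obeys the bounds proved for $e$ in Lemma~\ref{lem:first} and \eqref{eq:event}, whatever the value of $C$. Summing the steps gives $\|a^T\|_\infty\le4\Delta N\gamma_2T_2+o(1)$. So w.h.p.\ the mean of $|\NN|$ over $X$ is at most
\[
8\Delta^2N^3\gamma_2T_2+o(1)=\frac{256N^4}{\epsilon\Delta}+o(1).
\]
For $\epsilon=\frac14$ and $\Delta=2048N^4$, the training loss is at least $\frac12-o(1)>\epsilon$. Hence rate (a) requires an upper bound on $\Delta$.

\end{document}
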